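# Strategy-proof Selling to Many Buyers: an Approximation Scheme for Single-crossing Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller divides one unit of a good among $n$ buyers. Each buyer has an ordinal, possibly non-quasilinear preference over bundles $(t,q)$ of a payment and a share, drawn independently from her own rich single-crossing domain. For every fixed $\varepsilon>0$ we compute a strategy-proof mechanism that earns a fraction $1-\varepsilon$ of the optimal revenue. Given access to the indifference curves, the time is polynomial in $n$ and in a bound $H$ on normalized willingness to pay. No convexity, smoothness or bound on the number of winners is assumed. In this result both the mechanism and the benchmark may offer a buyer a random menu, whose distribution does not depend on her report. The mechanism can be made deterministic for preferences $\theta v(q)-d(t)$ with $v$ concave and $d$ convex. For any fixed bounded family of preferences that is smooth at the origin, we also approximate the best deterministic mechanism by a deterministic one. Computing the deterministic optimum exactly is NP-hard for two buyers with finitely supported priors.

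**Key words**: single-crossing, non-quasilinear preference, strategy-proof, optimal mechanism, divisible good, approximation scheme

## 1 Introduction

The owner of a pipeline sells shares of its capacity to shipping firms. A few firms may want large shares, and many others want small ones. The firms borrow to pay, so what a firm will pay for extra capacity depends on what it has already paid. The owner wants a rule that makes truthful reporting a dominant strategy and raises as much revenue as possible.

Myerson (1981) solves this problem when preferences are linear. Goswami (2024a) proposes an ordinal model in which preferences need only be monotone, continuous and single-crossing. He gives an optimization program for one buyer and suggests two routes to $n$ buyers. The first stacks copies of the program, but a rule must then be specified at exponentially many profiles. The second imposes an axiom such as *lower-efficiency*, under which only the buyer with the strongest preference is served. This can lose almost everything. For his example $\theta\sqrt q-t^2$ with $\theta\in[1,2]$, one winner pays at most $\sqrt2$, whereas $n$ equal shares can be sold for a total of $n^{3/4}$.

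We solve the $n$-buyer problem to any fixed accuracy. Theorem 4.1 gives an approximation scheme, polynomial in $n$ and $H$, for arbitrary rich single-crossing domains and independent priors. The seller may draw menus at random, and is compared with every seller who may do the same. In particular she is compared with every deterministic mechanism. Incentives, participation and the supply constraint hold exactly.

The theorem also describes the mechanism. Each buyer has a cutoff, and the buyers above their cutoffs form a list whose expected length is bounded in terms of $\varepsilon$ alone. Apart from a rarely used safety rule, the distribution of a buyer's menu depends on the other buyers only through this list. Buyers off the list may still be served, and may provide most of the revenue.

Theorems 5.1 and 5.2 give deterministic mechanisms for two classes: separable convex preferences, and fixed bounded families that are smooth at the origin. In the second class the benchmark is the best deterministic mechanism. Together the classes cover Goswami's Examples 2.1–2.5 on closed intervals. Theorem 5.3 shows that the exact deterministic problem is NP-hard for two buyers with finitely supported priors.

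The method is to choose payments first and let the indifference curves determine the shares. If some types are asked to pay less, then every type can be given a weakly smaller share (Lemma 3.1). We can therefore round or delete payments without violating the supply constraint, whatever the income effects are.

### 1.1 Related Literature

Goswami (2024b) approximates one-buyer revenue by mechanisms with finite range, and Goswami (2024c) develops the model and its $n$-buyer extension further. Kazumura, Mishra and Serizawa (2020) and Nöldeke and Samuelson (2018) study implementability without quasilinearity. Part (a) of Lemma 3.1 is the standard construction of this literature. Baisa (2020) studies efficient auctions with income effects.

Chawla, Malec and Malekian (2011), Alaei, Fu, Haghpanah and Hartline (2013), and Feng, Hartline and Li (2020) obtain constant-factor revenue guarantees for classes of non-linear buyers. They allow multidimensional types and use Bayesian benchmarks, so their results are not special cases of ours. Balkanski and Hartline (2016) obtain near-optimality in procurement when every agent is small. Cai, Daskalakis and Weinberg (2012) optimize over interim rules, which do not describe dominant-strategy constraints. Babaioff, Dobzinski and Ron (2023) give an approximation scheme for welfare on quasilinear single-crossing domains. We know of no earlier approximation scheme for dominant-strategy revenue with arbitrarily many heterogeneous buyers, even for the preferences $\theta q-t^2$. Conitzer and Sandholm (2002) prove hardness for general design problems, and Papadimitriou and Pierrakos (2011) for auctions with correlated priors.

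Several ideas in our proofs come from elsewhere. Concentrating on a few strong bidders goes back to Ronen (2001); see also Dobzinski, Fu and Kleinberg (2011). Treating a buyer as a slightly weaker one resembles the coupling in Devanur, Huang and Psomas (2016). That few independent agents can have much influence on an outcome is the theme of Al-Najjar and Smorodinsky (2000). Our shift between quantile classes is the grouping device of Fernandez de la Vega and Lueker (1981).

Section 2 sets out the model, and Section 3 studies least shares. Section 4 contains the main theorem. Section 5 treats deterministic mechanisms, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

Let $\mathbb Z=[0,\infty[\times[0,1]$. A preference $R$ on $\mathbb Z$ is **classical** if it is complete, transitive, continuous, strictly decreasing in $t$ and strictly increasing in $q$. Two bundles are **diagonal** if one is strictly larger in both coordinates. We write $z\le z'$ for the weak coordinatewise order.

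**Definition 2.1** (Goswami, 2024a). A set of classical preferences is a **rich single-crossing domain** if each diagonal pair is indifferent under exactly one of its members.

Such a domain is linearly ordered from weak to strong. By Lemma 3.2 of Goswami (2024a) and monotonicity of preferences, it has the following property.

**(SC)** Let $z\le z'$. If a preference weakly prefers $z'$ to $z$, so does every stronger one. If it weakly prefers $z$ to $z'$, so does every weaker one.

Buyer $i$'s preference is drawn from a closed interval of her own domain. The draws are independent, and the priors are atomless with full support. The **rank** $s\in\,]0,1]$ of a preference is the probability of drawing a stronger one. Thus ranks are uniform, and small ranks are strong. We write $R_i(s)$ for the preference of rank $s$. The strongest preference can be treated like the ranks just above zero.

Let $w_i(s,q)$ be the payment at which $R_i(s)$ is indifferent between receiving $q$ and the bundle $(0,0)$. We choose the unit of money so that the weakest preference of some buyer would pay at least $1$ for the whole good. Let $H$ bound all $w_i(s,1)$. If the buyers share one fixed interval, then $H$ is a constant.

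**Definition 2.2.** A **menu** for buyer $i$ is a map $F=(t,q)$ from ranks to bundles such that each rank $s$ weakly prefers $F(s)$ to $(0,0)$ and to every $F(s')$.

Both coordinates of a menu are nonincreasing in the rank (Goswami, 2024a, Lemma 3.1).

**Definition 2.3.** A **mechanism** draws, measurably, menus $F_1,\dots,F_n$ at each reported profile $(s_1,\dots,s_n)$, and gives buyer $i$ the bundle $F_i(s_i)$. We require that

1. the shares given out always sum to at most $1$;
2. the distribution of $F_i$ does not depend on $s_i$.

The mechanism is **deterministic** if the draws are degenerate.

Deterministic mechanisms are exactly the feasible, individually rational and strategy-proof rules. In any mechanism, every truthful outcome is individually rational. Moreover, whatever the others report, the truthful lottery first-order stochastically dominates the lottery from any false report. This is strategy-proofness in the ordinal sense of Gibbard (1977).

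Let $\mathrm{OPT}$ be the supremum of the expected total payment over all mechanisms, and $\mathrm{OPT}^{\det}$ the supremum over deterministic ones. Then
$$1\le \mathrm{OPT}^{\det}\le \mathrm{OPT}\le nH.$$

Preferences are accessed by queries. Given $i$, $s$, a bundle $z$ and one coordinate of another bundle, a query returns the other coordinate that makes the two indifferent under $R_i(s)$, if there is one. By polynomial time we mean polynomially many queries, arithmetic operations and linear programs of polynomial size.

**Remark 1.** The positive results extend to priors with atoms if the seller draws one rank for each atom before the sale.

## 3 Strategy-proof Mechanisms and Least Shares

Fix a buyer $i$. A **schedule** is a nonincreasing, left-continuous function $\tau:\,]0,1]\to[0,\infty[$ with finitely many values. Let $t_1<\dots<t_l$ be its positive values, and let $s_k$ be the largest rank that pays $t_k$. Put $z_0=(0,0)$. Let $z_k=(t_k,q_k)$ be the bundle indifferent to $z_{k-1}$ under $R_i(s_k)$.

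If all these bundles exist in $\mathbb Z$, then $\tau$ is **admissible**. Its **least shares** are $Q_i[\tau](s)=q_k$ when $\tau(s)=t_k$, and $0$ when $\tau(s)=0$. The share at $s$ depends only on the payments of $s$ and of weaker ranks.

**Lemma 3.1.**

(a) If $\tau$ is admissible, then $(\tau,Q_i[\tau])$ is a menu.

(b) Let $F=(t,q)$ be a menu, and let $\varphi$ be a nondecreasing map on ranks with $\varphi(s)\ge s$. Then every schedule $\tau\le t\circ\varphi$ is admissible, and $Q_i[\tau]\le q\circ\varphi$.

In particular, lowering an admissible schedule keeps it admissible and weakly lowers every share.

*Proof*: (a) Let $s$ receive $z_k$. By (SC), $s$ weakly prefers $z_{k'}$ to $z_{k'-1}$ when $k'\le k$, and $z_{k'-1}$ to $z_{k'}$ when $k'>k$. Hence $z_k$ is best for $s$ among $z_0,\dots,z_l$.

(b) Put $y_0=(0,0)$ and $y_k=F(\varphi(s_k))$. We show by induction that $z_k$ exists, that $z_k\le y_k$, and that $s_k$ weakly prefers $y_k$ to $z_k$.

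We have $y_{k-1}\le y_k$, and $\varphi(s_k)$ weakly prefers $y_k$ to $y_{k-1}$. By (SC), so does $s_k$. By the induction hypothesis and (SC), $s_k$ weakly prefers $y_{k-1}$ to $z_{k-1}$. Hence $s_k$ weakly prefers $y_k$ to $z_{k-1}$, and therefore also weakly prefers $(t_k,q(\varphi(s_k)))$ to $z_{k-1}$. On the other hand, she strictly prefers $z_{k-1}$ to $(t_k,q_{k-1})$. Continuity gives $q_k\le q(\varphi(s_k))$, which completes the induction.

Finally, $q(\varphi(s))\ge q(\varphi(s_k))\ge q_k$ for $s\le s_k$. ∎

From now on we identify an admissible schedule with its menu. The **null** schedule is $\tau=0$.

### 3.1 Finitely Many Types and Payments

Fix an integer $m\ge22$ and put $\varepsilon=1/m$. Let $g_j=(1-\varepsilon)^j$, and let $J$ be the least integer with $g_{J-1}\le\varepsilon/(nH)$. **Type** $j$, for $0\le j<J$, is the set of ranks $]g_{j+1},g_j]$. Type $J$ is $]0,g_J]$. Higher types are stronger. The probability $p_j$ of type $j$ satisfies
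$$\sum_{j'\ge j}p_{j'}=g_j\le p_j/\varepsilon. \tag{1}$$

The **grid payments** are $0,Hg_J,\dots,Hg_0$. A **grid schedule** is an admissible schedule that assigns one grid payment to each type. A buyer has at most $4^{J+1}=(nHm)^{O(m)}$ grid schedules. A **grid mechanism** depends on reports only through types, and draws only grid schedules.

**Lemma 3.2.** For every mechanism with revenue $\Pi$ there is a grid mechanism with revenue at least $(1-\varepsilon)^2\Pi-2\varepsilon$. It is deterministic if the given mechanism is.

*Proof*: See the Appendix. ∎

## 4 Nearly Optimal Mechanisms for $n$ Buyers

**Theorem 4.1.** Fix $\varepsilon_0>0$. For any $n$ buyers as in Section 2, one can compute a mechanism in the sense of Definition 2.3 with revenue at least $(1-\varepsilon_0)\mathrm{OPT}$. Computing it, and running it at a profile, take time polynomial in $n$ and $H$.

The exponent is $2^{O(\varepsilon_0^{-3})}$. It does not depend on the domains or the priors.

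### 4.1 Active Types

Put $\eta=\varepsilon^4$, $\gamma=2^{-10m^2}$ and $N=\gamma^{-2m}$. Let $V\ge1$ be a guess of the optimal revenue. Type $j$ of buyer $i$ **accepts** a bundle if $R_i(g_j)$ weakly prefers it to $(0,0)$.

A **level** is a grid payment $P\in[\gamma^mV,4V]$. There are at most $L=1+m\ln(4\gamma^{-m})$ levels. Given a level $P$, consider the pairs $(i,j)$ that accept $(P,1)$. Sort them by the smallest share for which they would pay $P$, with higher types first in case of ties. **Select** pairs in this order until their probabilities $p_j$ sum to at least $N$, or until none remain. In the first case the level is **full**, and $x_P$ denotes the share needed by the last selected pair.

A type of a buyer is **active** if it is selected at some level or accepts $(4V,1)$. By (SC), any type above a selected type is selected at the same level. So the active types of a buyer are those above a cutoff. Put
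$$A=1+L(N+1),\qquad K=\lceil 2A/\varepsilon\rceil.$$

**Lemma 4.1.** Let $V\ge\mathrm{OPT}^{\det}$.

(a) The expected number of active buyers is at most $A$.

(b) Suppose an inactive type accepts $(P,q)$, where $P\ge\gamma^mV$ is a grid payment. Then $P$ is a full level, $x_P\le q$, and $\lfloor1/x_P\rfloor\le2V/P$.

*Proof*: (a) Each level contributes at most $N+1$. Let the types that accept $(4V,1)$ have total probability $a$. Offering the whole good at $4V$ to the buyers in turn earns at least $4V(1-e^{-a})$. This is at most $V$, so $a\le1$.

(b) The type does not accept $(4V,1)$, so $P$ is a level. The type is not selected, so the level is full and $x_P\le q$. By Chebyshev's inequality, with probability at least $1/2$ at least $N/2$ buyers have types selected at $P$. Offer $(P,x_P)$ to the buyers in turn while supply lasts. This shows that
$$\tfrac P2\min\{N/2,\lfloor1/x_P\rfloor\}\le V.$$
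Since $N/2>2V/P$, the claim follows. ∎

Thus an inactive buyer who makes a large payment can usually be replaced by another buyer who needs no more of the good.

### 4.2 The Optimization Program

The **list** $C$ of a profile records the active buyers and their types. We consider only lists that can occur. A **state** for $C$ is a tuple $\omega=(\tau_i)_{i\in C}$ of grid schedules whose **remainder**
$$c(\omega)=1-\sum_{i\in C}Q_i[\tau_i](j_i)$$
is nonnegative. Let $\tilde p_{ij}$ be the probability of type $j$ conditional on buyer $i$ being inactive.

The variables are the following probability distributions.

- For each buyer $i$ and each list $C$ of the other buyers, $\pi_{i,C}$ is a distribution on her grid schedules. It is fixed at the null schedule if $|C|\ge K$.
- For each list with $|C|\le K$, $\nu_C$ is a distribution on states.
- For each such list, each $i\notin C$ and each inactive type $j$ of $i$, $y_{C,i,j}$ is a distribution on pairs $(\tau,\omega)$.

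The program maximizes $\sum_i E[\tau_i(j_i)]$, where $\tau_i$ is drawn from $\pi_{i,C}$ at the list $C$ of the other buyers. For every list with $|C|\le K$ the constraints are these.

**(P1)** For $i\in C$, the $i$-th marginal of $\nu_C$ is $\pi_{i,C\setminus i}$.

**(P2)** The marginals of $y_{C,i,j}$ are $\pi_{i,C}$ and $\nu_C$. Further, $y_{C,i,j}(\tau,\omega)=0$ unless $Q_i[\tau](j)\le\eta\,c(\omega)$.

**(P3)** For every state $\omega$,
$$\sum_{i\notin C}\sum_j\sum_\tau \tilde p_{ij}\,y_{C,i,j}(\tau,\omega)\,Q_i[\tau](j)\le\nu_C(\omega)\,c(\omega).$$

In words, the active buyers fit into the supply exactly. The inactive buyers take small pieces of the remainder, and fit into it on average. This is a linear program of size $(nHm)^{O(mK)}$.

**Proposition 4.1.** If $V/2\le\mathrm{OPT}\le V$, then the value of the program is at least $(1-17\varepsilon)\mathrm{OPT}$.

*Proof*: See the Appendix. ∎

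**Proposition 4.2.** For any $V$, a feasible solution of value $\Lambda$ yields a mechanism with revenue at least $(1-4\varepsilon)\Lambda$. The mechanism runs in time polynomial in the size of the program.

*Proof*: We first recall a rounding fact. Suppose each buyer has a finite lottery over options of size at most $b$, and the expected sizes sum to $\mu$. Then the lotteries can be coupled so that the realized sizes always sum to at most $\mu+b$. Indeed, the profiles of lotteries on these options with total mean $\mu$ form a polytope. At a vertex, at most one lottery is nondegenerate. Write the given profile as a mixture of vertices, which takes polynomial time. Draw a vertex and then draw its lotteries.

Consider a profile with list $C$. If $|C|>K$, every buyer gets the null schedule. Otherwise, for each $\omega$ in the support of $\nu_C$, put
$$\ell_\omega=\frac1{c(\omega)}\sum_{i\notin C}\sum_\tau y_{C,i,j_i}(\tau\mid\omega)\,Q_i[\tau](j_i),\qquad \Delta=\sum_\omega\nu_C(\omega)(\ell_\omega-1)^+,$$
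with $\ell_\omega=0$ if $c(\omega)=0$. The profile is **congested** if $\Delta>2\varepsilon$. A buyer is **blocked** if, given the other reports, some inactive type of hers would make the profile congested. This event does not depend on her report.

Put $\beta=(1-\eta)/(1+2\varepsilon)$ and $\chi_\omega=\max\{1,\ell_\omega\}/(1-\eta)$. In the draws below, all unassigned probability goes to null schedules.

- *The profile is not congested.* Draw $\omega$ with probability $\beta\nu_C(\omega)\chi_\omega$. These numbers sum to at most $1$. Give the active buyers their schedules in $\omega$ with probability $1/\chi_\omega$. Give an inactive buyer $i$ the schedule $\tau$ with probability $y_{C,i,j_i}(\tau\mid\omega)/\chi_\omega$. The inactive shares are at most $\eta c(\omega)$ each, and their total mean is at most $(1-\eta)c(\omega)$. Couple them so that they always sum to at most $c(\omega)$.
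- *The profile is congested.* Give the active buyers the state $\omega$ with probability $\beta\nu_C(\omega)$. Give an inactive buyer $i$ the schedule $\tau$ with probability $\beta\pi_{i,C}(\tau)$.

Finally, lower the schedule of each blocked buyer to zero on her inactive types. By Lemma 3.1 no share rises. At a congested profile all inactive buyers are blocked. Hence the shares sum to at most $1$ in every case.

Let $C'$ be the list of the buyers other than $i$. Before the final lowering, buyer $i$ gets each non-null $\tau$ with probability $\beta\pi_{i,C'}(\tau)$, whatever she reports. So we have defined a mechanism.

Conditional on $C$, $\ell_\omega$ is a sum of independent terms in $[0,\eta]$, and its mean is at most $1$ by (P3). Its variance is thus at most $\eta$, which gives $E[\Delta\mid C]\le\sqrt\eta=\varepsilon^2$. Changing one inactive type to another changes $\Delta$ by at most $\eta$. So if $i$ is blocked, then $\Delta>\varepsilon$ at all her inactive types. By Markov's inequality she is blocked with probability at most $\varepsilon$, conditional on any $C'$. The revenue is therefore at least $\beta(1-\varepsilon)\Lambda\ge(1-4\varepsilon)\Lambda$. ∎

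*Proof of Theorem 4.1*: Take $m=\max\{22,\lceil21/\varepsilon_0\rceil\}$. Solve the program for every power of two $V\in[1,2nH]$, and apply Proposition 4.2 to the best solution. One of these guesses satisfies the hypothesis of Proposition 4.1. So the revenue is at least $(1-21\varepsilon)\mathrm{OPT}$. The bound on the exponent follows from $K=2^{O(m^3)}$. ∎

## 5 Deterministic Mechanisms

### 5.1 Separable Convex Preferences

**Theorem 5.1.** Let buyer $i$'s preferences be $\theta v_i(q)-d_i(t)$, with $\theta$ in a closed interval of positive numbers. Let $v_i$ be concave and $d_i$ convex, both continuous, strictly increasing and zero at zero. Then Theorem 4.1 holds with a deterministic mechanism. In particular, $\mathrm{OPT}^{\det}=\mathrm{OPT}$.

*Proof*: Let $\theta_0\le\dots\le\theta_J$ be the parameters of $R_i(g_0),\dots,R_i(g_J)$. Summing the indifference conditions gives
$$v_i\big(Q_i[\tau](j)\big)=\frac{d_i(\tau(j))}{\theta_j}+\sum_{l<j}\Big(\frac1{\theta_l}-\frac1{\theta_{l+1}}\Big)d_i(\tau(l)).$$
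The right side is convex in $\tau$.

In the mechanism of Proposition 4.2, replace each buyer's random schedule $\tau$ by its mean $\bar\tau$. The mean is explicitly computable and does not depend on her report. By Jensen's inequality, the right side at $\bar\tau$ is at most
$$E\,v_i(Q_i[\tau](j))\le v_i(E\,Q_i[\tau](j)).$$
So $\bar\tau$ is admissible and $Q_i[\bar\tau]\le E\,Q_i[\tau]$. The shares still sum to at most $1$, and the revenue is unchanged. ∎

The theorem covers $\theta q-t$, $\theta\sqrt q-t^2$, $q-\theta t^2$ and Goswami's two-parameter Example 2.4. The last two need only a rescaling of utility.

### 5.2 Preferences that are Smooth at the Origin

Call a family of preferences **smooth at the origin** if the willingness to pay per unit, $w(q)/q$, converges uniformly over the family to finite limits as $q\downarrow0$. This holds for utilities $u(t,q;\theta)$ with $\theta$ in a compact set, if $u$, $u_t$ and $u_q$ are jointly continuous and $u_t<0$. It also holds in Goswami's Example 2.5. Convexity is not required.

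**Theorem 5.2.** Fix $\varepsilon_0>0$, a bound $H$, and a family that is smooth at the origin. Suppose all the buyers' preferences belong to this family. Then a deterministic mechanism with revenue at least $(1-\varepsilon_0)\mathrm{OPT}^{\det}$ can be computed and run in time polynomial in $n$. The number of buyers it serves is bounded independently of $n$ and the priors.

*Proof*: See the Appendix. ∎

### 5.3 Hardness of the Exact Problem

**Theorem 5.3.** For two buyers with independent uniform priors on $k+1$ preferences each, it is NP-hard to approximate $\mathrm{OPT}^{\det}$ within a relative error that is a fixed inverse polynomial in $k$. This holds even if

- each buyer's preferences are piecewise linear and lie in a rich single-crossing domain;
- only her strongest preference is not quasilinear;
- $H=2$, and willingness to pay is linear on $[0,1/8]$.

*Proof*: See the Appendix. ∎

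So when priors may have atoms, the dependence on $1/\varepsilon_0$ in approximating $\mathrm{OPT}^{\det}$ cannot be polynomial unless P = NP.

## 6 Concluding Remarks

With independent priors and random menus, single-crossing alone makes nearly optimal strategy-proof selling computable in time polynomial in $n$ and $H$. The comparison of least shares does the work that revenue equivalence does in the linear theory.

Our exponent is far too large for practical use. We do not know whether there is a deterministic scheme for all domains outside the two classes of Section 5. We have not treated Goswami's restricted classical preferences, and we make no comparison with Bayesian mechanisms.

## Appendix

### Proof of Lemma 3.2

Draw independent ranks $r_{ij}$ as follows. The rank $r_{i0}$ is uniform on $]0,1]$. For $1\le j<J$, $r_{ij}$ is uniform on $]g_j,g_{j-1}]$. The rank $r_{iJ}$ is uniform on $]0,g_{J-1}]$. The intervals for $j\ge1$ partition $]0,1]$ and have lengths $p_j/(1-\varepsilon)$. Hence $r_{ij_i}$ is uniform, both given $j_i=0$ and given $j_i\ge1$.

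At the type profile $(j_i)$, run the given mechanism at the ranks $(r_{ij_i})$. If it draws the menu $(t_i,q_i)$, give buyer $i$ the following schedule. Type $0$ pays nothing. Type $j$, for $1\le j<J$, pays $t_i(r_{ij})$ rounded down to the grid. Type $J$ pays the same as type $J-1$.

Apply Lemma 3.1(b) with $\varphi$ equal to $1$, $r_{ij}$ and $r_{i,J-1}$ in these three cases. The schedule is admissible, and every type $j$ gets a share of at most $q_i(r_{ij})$. So for each fixed $r$ we have a grid mechanism.

Averaged over $r$, the revenue before rounding is at least $(1-\varepsilon)\Pi-nHg_J\ge(1-\varepsilon)\Pi-\varepsilon$. Rounding turns a payment $t$ into at least $(1-\varepsilon)t-\varepsilon/n$. Fix an $r$ that does at least as well as the average. ∎

### Proof of Proposition 4.1

By Lemma 3.2 there is a grid mechanism $G$ with revenue $\Pi\ge(1-4\varepsilon)\mathrm{OPT}$. We turn it into a solution of the program in six steps.

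**Step 1: Making inactive bundles small.** The $m$ intervals $[\gamma\delta V,\delta V[$, for $\delta\in\{\gamma,\gamma^2,\dots,\gamma^m\}$, are disjoint. Fix $\delta$ so that payments in its interval contribute at most $\varepsilon V$ to $\Pi$.

Call a bundle **small** if its payment is below $\gamma\delta V$ and its share is at most $\varepsilon^2\delta$. In any schedule, the types with small bundles are those below a cutoff. Give every inactive type whose bundle is not small the payment of the highest type with a small bundle, or zero if there is none. This lowers the schedule, so no share rises. All inactive bundles are now small.

The payments that we have cut are of three kinds.

- Payments in $[\gamma\delta V,\delta V[$ contribute at most $\varepsilon V$.
- Payments below $\gamma\delta V$ for shares above $\varepsilon^2\delta$ contribute at most $\gamma V/\varepsilon^2\le\varepsilon V$.
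- Each remaining payment is a grid payment $P\ge\delta V$. We call it a **vacancy** at level $P$, and call its buyer **displaced**.

By Lemma 4.1(b), the level of a vacancy is full, and the displaced buyer had a share of at least $x_P$. By the same lemma, there are never more than $M=2/\delta$ vacancies.

**Step 2: Filling the vacancies.** Form disjoint pools $W_1,\dots,W_M$. Each buyer independently joins each given pool with probability $\varepsilon/M$. Replace the reports of pool members by fresh draws from their priors, and run $G$ on the resulting profile. Buyers outside the pools get the schedules of Step 1.

Number the vacancies. If the $r$-th has level $P$, approach the members of $W_r$ in a fixed order. Offer each the schedule that charges $P$ to her types selected at $P$, and nothing to the others. Stop at the first buyer who pays; her share is at most $x_P$. All other pool members get the null schedule.

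No buyer's report affects the distribution of her schedule. The run of $G$ is independent of the pools and of their members' true types. So each vacancy stays unfilled with probability at most $e^{-\varepsilon N/M}\le\varepsilon$. The revenue is at least $(1-\varepsilon)(\Pi-2\varepsilon V)$.

This rule need not be feasible, because displaced buyers keep small bundles. But the shares of all other buyers sum to at most $1$.

**Step 3: Bounding the list.** Give a buyer the null schedule whenever at least $K$ other buyers are active. The loss is at most
$$\frac1K\sum_{i'}E\Big[\mathbf 1\{i'\text{ is active}\}\sum_{i\ne i'}t_i\Big].$$
Freeze the type of $i'$ and give her nothing. Then the sales to buyers outside the pools form a mechanism, and so do the sales to pool members. So the inner sum has conditional expectation at most $2V$. By Lemma 4.1(a), the loss is at most $2VA/K\le\varepsilon V$.

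Let $\pi'_{i,C}$ be the distribution of $i$'s schedule under the resulting rule, given that the other buyers have list $C$. By independence, it is unchanged by further conditioning on any type of $i$.

**Step 4: Few types influence the remainder.** Fix a list $C$ with $|C|<K$. In Steps 4 and 5 all probabilities are conditional on $C$, and $i$ ranges over the inactive buyers. Their types are still independent. The schedules of the active buyers form a random state $\omega$. The shares $q_i$ of the inactive buyers who are not displaced sum to at most $c(\omega)$.

Split the distribution of $c(\omega)$ into $m$ consecutive classes of probability $\varepsilon$, randomizing at ties. Let $\kappa\in\{1,\dots,m\}$ be the class. There are numbers $c_1\le\dots\le c_m=1$ such that $c(\omega)\le c_k$ when $\kappa=k$, and $c(\omega)\ge c_k$ when $\kappa=k+1$. Put also $c_0=1$.

Give buyer $i$ the **label** $\kappa_i=0$ if she is displaced or if $q_i>\eta c_\kappa$. Otherwise put $\kappa_i=\kappa$. At most $M+1/\eta\le3/\delta$ buyers have label $0$.

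Define the **load** $u_i=q_i/c_{\kappa_i}$, with $0/0=0$. Since inactive bundles are small, $u_i\le\eta$ always. The expected total load with label $k$ is at most $\varepsilon$ for $k\ge1$, and at most $3\varepsilon^2$ for $k=0$. In particular $\sum_iEu_i\le2$.

Call an inactive type $j$ of buyer $i$ **typical** if
$$\Pr(\kappa_i=k\mid j_i=j)\le\varepsilon+\varepsilon^2\qquad\text{for }k=0,\dots,m.$$

Fix $k\ge1$, and put $f=\mathbf 1\{\kappa=k\}-\varepsilon$. The variables $f_i=E[f\mid j_i]$ are orthogonal, and $E[ff_i]=Ef_i^2$. Hence $\sum_iEf_i^2\le Ef^2\le\varepsilon$, and so $\sum_i\Pr(f_i>\varepsilon^2)\le m^3$. For $k=0$ we apply Markov's inequality to the bound $\sum_i\Pr(\kappa_i=0)\le3/\delta$. Together these give
$$\sum_i\Pr(j_i\text{ is not typical})\le m^4+\frac3{\varepsilon\delta}\le\frac4{\varepsilon\delta}. \tag{2}$$

**Step 5: Removing atypical types.** Put $r=2m^3$. Consider a buyer $i$ who has an atypical type, and let $j^\circ$ be her lowest such type.

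If $j^\circ<r$, set all her inactive payments to zero, and give her an independent uniform label in $\{1,\dots,m\}$.

Otherwise choose $j^*\in\{j^\circ-r,\dots,j^\circ-1\}$ to minimize $\tilde p_{ij^*}E[u_i\mid j_i=j^*]$. The minimum is at most $Eu_i/r$. In each of her schedules, give every inactive type $j>j^*$ the payment of $j^*$, and hence the bundle of $j^*$. For these types, use the joint distribution of schedule and label that belongs to $j^*$. This is consistent, because the distribution of her schedule is the same at all her types.

By (1), these types have total probability at most $\tilde p_{ij^*}/\varepsilon$. So their expected load is at most $Eu_i/(r\varepsilon)$. Summed over buyers, this is at most $\varepsilon^2$.

In both cases, (1) shows that the affected types have total probability at most
$$(1-\varepsilon)^{-r}\,\tilde p_{ij^\circ}/\varepsilon\le e^{4m^2}\tilde p_{ij^\circ}/\varepsilon.$$
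Each of them paid less than $\gamma\delta V$. By (2), the conditional loss of revenue is at most $4\gamma e^{4m^2}V/\varepsilon^2\le\varepsilon V$.

Do this for every $C$. Lower $i$'s schedule in the same way when she is active and the others have list $C$. This leaves her active payments unchanged, and can only increase remainders. Write $\pi''_{i,C}$ for the new distributions and $\omega''$ for the lowered state.

For each $i\notin C$ and each inactive $j$, we now have a joint distribution of a schedule $\tau\sim\pi''_{i,C}$ and a label. These distributions have three properties:

1. each label has probability at most $\varepsilon+\varepsilon^2$;
2. $Q_i[\tau](j)\le\eta c_k$ when the label is $k$;
3. for each $k$, $\ \sum_{i,j}\tilde p_{ij}\,E\big[Q_i[\tau](j)\,\mathbf 1\{\text{label}=k\}\big]\le(\varepsilon+\varepsilon^2)c_k$.

**Step 6: The solution.** Put $\alpha=1-4\varepsilon$. Let $\pi_{i,C}$ follow $\pi''_{i,C}$ with probability $\alpha$, and be null otherwise. Let $\nu_C$ follow the distribution of $\omega''$ with probability $\alpha$, and otherwise be the null state, whose remainder is $1$. Then (P1) holds. If $|C|=K$, the inactive buyers have null schedules and the other constraints are trivial.

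Let $|C|<K$, and put $b=\alpha(\varepsilon+\varepsilon^2)$. We choose measures $\nu^0,\dots,\nu^m$ of mass $b$ each, such that $\sum_k\nu^k\le\nu_C$ and $\nu^k$ is supported on states with remainder at least $c_k$.

- For $1\le k<m$, take the part of $\nu_C$ that comes from $\kappa=k+1$, which has mass $\alpha\varepsilon$. Add mass $\alpha\varepsilon^2$ on the null state.
- For $k=0$ and $k=m$, put all the mass on the null state.

This uses at most $3\varepsilon+\varepsilon^2$ of the mass $4\varepsilon$ that we placed on the null state.

Define $y_{C,i,j}$ as follows. With probability $\alpha$, draw a schedule and a label $k$ as in Step 5, and then draw the state from $\nu^k/b$. By property 1, this uses no more than $\nu^k$ for each $k$. Pair the unused part of $\nu_C$, which has mass $1-\alpha$, with the null schedule.

Property 2 gives (P2). By property 3, the left side of (P3) is at most $\sum_k\nu^k(\omega)c_k\le\nu_C(\omega)c(\omega)$. The value of this solution is at least
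$$\alpha\big[(1-\varepsilon)(\Pi-2\varepsilon V)-2\varepsilon V\big]\ge(1-5\varepsilon)\Pi-4\varepsilon V\ge(1-17\varepsilon)\mathrm{OPT}.\qquad∎$$

### Proof of Theorem 5.2

It suffices to lose a fraction $O(\varepsilon_0)$. Choose $\varepsilon=1/m\le\varepsilon_0$ so small that, throughout the family,
$$w(q)/q\le w(\varepsilon)/\varepsilon+\varepsilon_0\qquad\text{for }0<q\le\varepsilon.$$
Let $V/2\le\mathrm{OPT}^{\det}\le V$. By Lemma 3.2, take a deterministic grid mechanism with revenue at least $(1-4\varepsilon)\mathrm{OPT}^{\det}$. Set all inactive payments to zero. This frees the inactive shares and raises no other share. At each profile we turn the freed shares into vacancies.

Fewer than $m$ inactive buyers had shares above $\varepsilon$. Those among them who paid less than $\varepsilon^2V$ paid at most $\varepsilon V$ in total. Each of the others leaves a vacancy at a full level, by Lemma 4.1(b).

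Let $X$ be the total share of the remaining inactive buyers. Let $w^*$ be the largest $w_i(g_j,\varepsilon)$ among inactive types. These buyers paid at most $Xw^*/\varepsilon+\varepsilon_0$. There are three cases.

- If $w^*<2\varepsilon^2V$, they paid at most $2\varepsilon V+\varepsilon_0$.
- If $w^*<Hg_J$, they paid nothing.
- Otherwise round $w^*$ down to a grid payment $P\ge(1-\varepsilon)w^*$. By Lemma 4.1(b), $P$ is full, $x_P\le\varepsilon$ and $P\le2\varepsilon V$. Create $\lfloor X/\varepsilon\rfloor$ vacancies at level $P$. Their value falls short of the deleted payments by at most $w^*+P+\varepsilon_0\le6\varepsilon V+\varepsilon_0$.

There are at most $m$ vacancies, and they fit into the freed shares. Apply Steps 2 and 3 of the preceding proof with $M=m$. The rules involved are now feasible mixtures of deterministic mechanisms, so $V$ still bounds their revenues. Fix the random draws at their best values.

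We obtain a deterministic mechanism with revenue at least $(1-O(\varepsilon_0))\mathrm{OPT}^{\det}$. It serves only the set $S$ of active buyers, and sells nothing if $|S|>K$. Let $\mathrm{OPT}_S$ be the deterministic optimum for the buyers in $S$, with priors conditioned on being active. Conditioning on $S$ and on the inactive reports shows that this revenue is at most $E[\mathrm{OPT}_S\mathbf 1\{|S|\le K\}]$.

The algorithm is as follows. For each $S$ with $|S|\le K$, find by exhaustive search the best deterministic grid mechanism for this conditional market, using that market's own grid. The size of the search depends only on $K$, $H$ and $\varepsilon$. By Lemma 3.2, the result earns at least $(1-\varepsilon)^2\mathrm{OPT}_S-2\varepsilon$.

At a profile, run the mechanism that belongs to the realized $S$, and sell nothing if $|S|>K$. Extending a schedule by zero to the inactive ranks does not change its least shares. So each buyer faces a menu determined by the other reports, and we have a deterministic mechanism. Its revenue is a sum of $O(n^K)$ computable terms. We can therefore try every power of two $V\in[1,2nH]$ and keep the best. ∎

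### Proof of Theorem 5.3

Notation is local to this proof. The following problem is NP-complete (Lovász, 1973). Given variables, and clauses consisting of three distinct variables each, assign truth values so that no clause has three equal values. By repeating clauses or adding unused variables, assume there are $k$ of each.

**The quasilinear part.** Put $h=1/(4k^2)$. For a variable $a$ and a clause $c$ in $\{1,\dots,k\}$, let $y_{ac}=\frac14+2h(ka-c)$. Let $Z_{ac}=\{y_{ac},y_{ac}+h\}$ if $a$ occurs in $c$, and $Z_{ac}=\{y_{ac}\}$ otherwise. All these points lie in $[\frac14,\frac34]$ and are at least $h$ apart.

Each buyer has types $1,\dots,k+1$, and we call type $k+1$ the top type. For type $a\le k$ of buyer 1, put $X_a=\bigcup_cZ_{ac}$. For type $c\le k$ of buyer 2, put $X_c=1-\bigcup_aZ_{ac}$. For either buyer define
$$\psi_j(q)=q+\tfrac h2\big(h-\operatorname{dist}(q,X_j)\big)^+\ \ (j\le k),\qquad\psi_{k+1}(q)=2q,\qquad v_j=\frac{\psi_j+\dots+\psi_{k+1}}{k+2-j}.$$
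The slope of $v_j$ is within $h/2$ of $1+1/(k+2-j)$. Hence the slope of $v_{j+1}-v_j$ lies in $[h,1]$. Type $j\le k$ has utility $v_j(q)-t$. The **rent** of a vector of shares is
$$r(q_1,\dots,q_k)=\sum_{j\le k}(v_{j+1}-v_j)(q_j).$$

**Patterns.** A pattern of buyer 1 fixes a clause $c$ and picks $q_a\in Z_{ac}$ for each $a$. It is *good* if its three binary choices are neither all low nor all high. A pattern of buyer 2 fixes a variable $a$ and picks $q_c\in1-Z_{ac}$ for each $c$. It is *good* if its binary choices are all low or all high. The other patterns, and the zero vector, are *bad*.

A good and a bad vector of the same buyer are comparable coordinatewise. Indeed, patterns for different clauses or variables are ordered, and for the same clause or variable one of the two is extreme. So their rents differ by at least $h^2$.

**The top type.** Put $\rho=h^2/8$ and $B=h^5/100$. Let $\Gamma$ be the set of bundles $(2-r+B,1)$, where $r$ is the rent of a good pattern of the buyer. The top type has utility $2q-t+f(t,q)$, where
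$$f(z)=B\big(1-\operatorname{dist}_{\ell^1}(z,\Gamma)/\rho\big)^+.$$
The Lipschitz constant of $f$ is at most $h/10$. The instance has polynomial size. Willingness to pay is linear on $[0,1/8]$, and lies in $[1,2]$ for the whole good.

**The domain.** Consider the following path of classical utilities. It starts with $\lambda v_1(q)-t$ for $0<\lambda\le1$. It then joins consecutive types by line segments. It ends by adding $\lambda q$, for $\lambda\ge0$, to the top type.

For a diagonal pair with differences $\Delta t,\Delta q>0$, the utility gain from the larger bundle is continuous along the path. It starts negative and tends to $+\infty$. It is strictly increasing, except possibly on the segment from type $k$ to the top. On that segment it is strictly increasing if $\Delta t<9\Delta q$, and negative throughout otherwise. So it vanishes exactly once, and the path is a rich single-crossing domain.

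**A bound on payments.** A *line* consists of one buyer's $k+1$ types, with the other buyer's type fixed. There are $2k+2$ lines. Consider a line with bundles $(t_j,q_j)$ and rent $r$. Put $U_j=v_j(q_j)-t_j$ and $e=r-U_{k+1}$. Participation and the downward incentive constraints give
$$U_j\ge\sum_{l<j}(v_{l+1}-v_l)(q_l)\quad(j\le k),\qquad e\le f(t_{k+1},q_{k+1})\le B.$$
Since $\psi_j=v_j-(k+1-j)(v_{j+1}-v_j)$, summing yields
$$\sum_jt_j\le\sum_j\psi_j(q_j)+e. \tag{3}$$
If $e>0$, the top bundle is within $\rho$ of $\Gamma$. In that case $r$ is within $2\rho+B<h^2/2$ of a good rent.

Now consider the sum of the two buyers' $\psi$ terms at one profile. If neither buyer is top, its maximum is $1+h^2$. It is attained exactly when buyer 1's share is in $Z_{ac}$ and buyer 2 gets the rest. If some buyer is top, the maximum is $2$, and a share $q$ given to a non-top buyer costs at least $q/2$. The sum of the maxima over all profiles is $W=k^2(1+h^2)+2(2k+1)$. Let $T$ be $(k+1)^2$ times the revenue.

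**If an assignment exists, then $T=W+2kB$ is attainable.** At $(a,c)$, give buyer 1 the largest point of $Z_{ac}$ if $a$ is true, and the smallest otherwise. Give buyer 2 the rest. A top type gets the whole good, with priority to buyer 1.

Shares are nondecreasing along each line. Set payments so that each type is indifferent between her bundle and the preceding one, starting from $(0,0)$. By (SC) this is strategy-proof, and it remains so when a preference between two types is treated as the lower type. Inequality (3) holds with equality. We have $e=B$ on the $2k$ lines with a non-top opponent, and $e=0$ on the other two.

**If $T>W+(2k-1)B$, then an assignment exists.** By (3), at least $2k$ lines have $e>0$. Also by (3), the $\psi$ terms at each profile are within $3B$ of their maximum.

Put $\zeta=6B/h$. At a profile $(a,c)$, the two shares are then within $\zeta$ of $X_a$ and $X_c$, and their sum is within $\zeta$ of $1$. Since $3\zeta<h$, there is a single $x_{ac}\in Z_{ac}$ such that the shares are within $\zeta$ of $x_{ac}$ and $1-x_{ac}$. Against a top opponent, non-top shares are at most $\zeta$.

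So on every line, the rent is within $k\zeta<h^2/2$ of the rent of the corresponding pattern, or of the zero vector. If $e>0$, this vector's rent is less than $h^2$ from a good rent, so the vector is good. The two lines with a top opponent therefore have $e\le0$, and all the other $2k$ patterns are good. The patterns of buyer 2 define consistent truth values. The patterns of buyer 1 show that no clause has three equal values.

The two cases differ in revenue by at least $B/(k+1)^2=\Omega(k^{-12})$, and $\mathrm{OPT}^{\det}\le4$. ∎
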